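\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title[Three Person Hat Game with Any Number of Colors]{Ebert's Asymmetric Three Person Hat Game with Any Number of Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve Ebert's Hat Game for three players whose hats are drawn independently from the same, arbitrary, distribution on finitely many colors. The optimal winning probability depends only on the two largest color probabilities. It is the maximum of four cubic polynomials, each attained by an explicit strategy. This extends both van Uem's theorem for three unequally likely colors and Tantipongpipat's theorem for equally likely colors, and the proof uses no computer search. The three strategies known from the three color game suffice for up to seven colors. From eight colors on, a fourth can be strictly better. For $N\ge 3$ players with a common distribution in which no color has probability above $1/(N+1)$, we also determine exactly when this fourth strategy is optimal.
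\end{abstract}
\maketitle

\section{Introduction}
Puzzles about hats have a long recreational history~\cite{MG}. The version considered here comes from Ebert's thesis~\cite{TE}. Each of $N$ players receives a hat of a random color, independently and with known probabilities, and sees every hat except his own. Then, all at once, each player either names a color or passes. The team loses if everybody passes or if somebody names a color different from that of his own hat. Otherwise it wins.

For two equally likely colors the game amounts to finding small binary covering codes of radius one; Lenstra and Seroussi~\cite{HL} describe this correspondence and extend it to more colors. For three players and three equally likely colors the optimum $5/9$ was found by Guo et al.~\cite{GU} and by Krzywkowski~\cite{MKR}. Tantipongpipat~\cite{TA} proved that for three players and $K$ equally likely colors it is $(3K^2-6K+6)/K^3$. F\"uredi, Keszegh and Manuel~\cite{FKM} recently treated the underlying counting problem, as a question on $0$-$1$ matrices, also for boxes with unequal sides.

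Unequal probabilities were studied by van Uem, for two colors in~\cite{TU2} and for three players and three colors in~\cite{TU}. The latter paper is our starting point. It shows, by a computer enumeration of adequate sets, that the optimum is the largest of three polynomials $\Psi_2,\Psi_3,\Psi_4$. With $K$ colors such an enumeration faces $2^{K^3}$ sets.

We remove the restriction on the number of colors. Let $p\ge q$ be the two largest color probabilities and let $r=1-p-q$, which may now exceed $p$. We prove that the optimal winning probability for three players is the largest of
\begin{equation}\label{psi}
\begin{aligned}
\Psi_2&=2p(1-p)+p^3+q\big((1-p)^2-2pr\big),\\
\Psi_3&=3p(1-p)^2+3p^2q,\\
\Psi_4&=2p(1-p)+p^3,\\
\Psi_5&=3p(1-p)^2+p^3.
\end{aligned}
\end{equation}
The first three are the polynomials of~\cite{TU}, and we keep their numbering. In particular, no player ever needs to name a color other than the two most likely ones.

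Section 2 translates adequate sets into graphs. Section 3 solves the three person game. Section 4 gives exact results, in restricted ranges of the probabilities, for more players and for players with unrelated distributions.

\section{Adequate sets and pass graphs}
Every player has a finite set of at least two colors $0,1,2,\dots$, all of positive probability and numbered in order of nonincreasing probability. We write $\mu$ for the probability, or \emph{weight}, of a color. Weights are multiplied for tuples and added for sets. Randomized strategies are mixtures of deterministic ones, so we consider only the latter. We put $t_+=\max(t,0)$.

A \emph{point} is a configuration $c=c_1\dots c_N$ of hats. A \emph{line in direction $i$} consists of all points with prescribed colors outside position $i$. Thus player $i$ knows just the line in direction $i$ through the true point.

\begin{definition}
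A set $W$ of points is \emph{good} if every $c\in W$ lies on a line that contains no other point of $W$. For each $c\in W$ we fix one such line, the \emph{guessing line} of $c$.
\end{definition}

The complements of good sets are the adequate sets of~\cite{TU} and the strong coverings of~\cite{HL}. The following lemma comes from those papers.

\begin{lemma}\label{good}
The optimal winning probability is the largest weight of a good set.
\end{lemma}
\begin{proof}
If the team wins at $c$, some player $i$ guesses correctly. He makes the same guess, wrongly, at all other points of the line through $c$ in direction $i$. So the winning points form a good set. Conversely, given a good set $W$, let player $i$ guess $c_i$ if his line is the guessing line of $c\in W$, and pass otherwise. This wins at every point of $W$.
\end{proof}

Now let $N=3$, and regard the color sets $X,Y,Z$ of the players as disjoint. A pair $vw$ of colors of two different players determines a line, which we also call $vw$.

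\begin{definition}
The \emph{pass graph} $G$ of a good set $W$ is the tripartite graph with parts $X,Y,Z$ whose edges are the pairs that are not guessing lines.
\end{definition}

Exactly one of the three lines through a point of $W$ is a guessing line, and the other two are edges. Consequently:
\begin{equation}\label{sat}
\text{nonadjacent vertices in different parts have a common neighbor.}
\end{equation}

We need one unweighted bound, which we do not claim as new. See~\cite{TA} for equal sides and~\cite{FKM} for unequal sides. For triangle-free graphs, inequality~\eqref{edges} below is in~\cite{FJPW} (equal parts) and~\cite{SW} (large parts). We include a short proof of the form that we use.

\begin{lemma}\label{count}
A good set in a box with sides $l,m,n\ge2$ has at most
\[(l-1)(m-1)+(l-1)(n-1)+(m-1)(n-1)+3\]
points.
\end{lemma}
\begin{proof}
Let $|X|=l$, $|Y|=m$, $|Z|=n$, and let $e(\cdot)$ count edges. Since $|W|=lm+ln+mn-e(G)$, it suffices to show that \eqref{sat} implies
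\begin{equation}\label{edges}
e(G)\ge 2(l+m+n)-6.
\end{equation}
We use induction on $l+m+n$.

Suppose first that some vertex has no neighbor in one of the other parts, say $y\in Y$ has none in $X$. Then $y$ is adjacent to all of $Z$ and never serves as the common neighbor in \eqref{sat}. If $m\ge3$, delete $y$ and apply induction. If $Y=\{y,y'\}$, let $s$ vertices of $X$ and $t$ vertices of $Z$ be nonadjacent to $y'$. By \eqref{sat} the former are adjacent to all of $Z$, the latter are adjacent to all of $X$, and every vertex of $X$ has a neighbor in $Z$. If $s<l$ this gives $e(X,Z)\ge sn+t+(l-s-1)$, and if $s=l$ it gives $e(X,Z)=ln\ge 2l+n-2$. In both cases $e(X,Z)\ge l+s+t-2$. Adding the $n+(l-s)+(n-t)$ edges at $Y$ gives \eqref{edges}.

So assume that every vertex has neighbors in both other parts. If each of the three bipartite graphs between two parts has at most two components, then \eqref{edges} is immediate. We may therefore assume that $G[Y\cup Z]$ has $k\ge3$ components.

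Let $H$ be one of them, and let $v$ be a vertex of minimum degree $\delta\ge1$ in $H$. By \eqref{sat}, each $x\in X$ is adjacent to $v$ or to one of its $\delta$ neighbors in $H$. Hence $e(H,X)\ge l+|H|-\delta-1$. Also $e(H)\ge |H|+\delta-2$, by connectivity if $\delta=1$ and by $e(H)\ge\delta|H|/2$ otherwise. Thus
\begin{equation}\label{comp}
e(H)+e(H,X)\ge 2|H|+l-3.
\end{equation}
Summing gives $e(G)\ge2(m+n)+k(l-3)$, which suffices if $l\ge3$.

If $l=2$, it suffices that equality in \eqref{comp} holds for at most two components. In the case of equality $H$ is a tree, and each of its vertices has exactly one neighbor in $X$. A leaf and its neighbor in $H$ then form an edge $yz$ whose ends have different neighbors in $X$. Among three such edges from different components there would be two, $yz$ and $y'z'$, for which $y$ and $y'$ have the same neighbor in $X$. Then $y$ and $z'$ would violate \eqref{sat}.
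\end{proof}

\section{Asymmetric Hat Game with three players and any number of colors}
In this section each of the three players gets color $0$ with probability $p$ and color $1$ with probability $q$. The other probabilities are at most $q$. They, and the number of colors, may even differ between the players. Put
\[
r=1-p-q,\qquad u=1-p=q+r,\qquad d=p-q,\qquad \kappa=u^2-2pr,
\]
and let $\Psi$ be the maximum of the four polynomials \eqref{psi}. We have
\begin{equation}\label{diff}
\Psi_2-\Psi_4=q\kappa,\qquad \Psi_3-\Psi_4=p\kappa-dp^2,\qquad \Psi_5-\Psi_4=p\kappa-2p^2q.
\end{equation}

\subsection{Optimal winning probabilities}
Let $W$ be a good set with pass graph $G$. We want to show that $\mu(W)\le\Psi$. Let $x_0,y_0,z_0$ be the vertices of color $0$, and call all other vertices \emph{ordinary}. For $0\le\theta<q$ put $X_\theta=\{x\in X:\mu(x)>\theta\}$, and define $Y_\theta$ and $Z_\theta$ likewise. These sets contain the colors $0$ and $1$, and
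\begin{equation}\label{layer}
\int_0^q(|X_\theta|-1)\,d\theta=u,\qquad \int_0^q(|X_\theta|-2)\,d\theta=r.
\end{equation}
The plan is to lower the weight of color $0$ from $p$ to $q$. The lowered weight of $W$ is an integral of unweighted counts, to which Lemma~\ref{count} applies. The weight that was removed is estimated separately.

The three lines through $000$ are the \emph{axes}. An axis is \emph{free} if it is not a guessing line.

\begin{lemma}\label{out}
If $000\notin W$ and the number of free axes is not two, then $\mu(W)\le\max(\Psi_2,\Psi_3)$.
\end{lemma}
\begin{proof}
Below, $\{i,j,k\}=\{1,2,3\}$. Let $\ell_i$ be the sum of $\mu(c_i)$ over the points $c\in W$ on the axis in direction $i$. Let $f_j$ be the sum of $\mu(c_i)\mu(c_k)$ over the points $c\in W$ whose only zero is $c_j$. If $x_0,y_0,z_0$ are given weight $q$, the weight of $W$ becomes
\[
\int_{[0,q)^3}|W\cap(X_\theta\times Y_\eta\times Z_\zeta)|\,d\theta\,d\eta\,d\zeta\le 3qu^2+3q^3,
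\]
by Lemma~\ref{count} and \eqref{layer}. Restoring the weights adds $d\sum f_j+(p^2-q^2)\sum\ell_i$. Hence $\mu(W)\le\Psi_3+dT$, where
\[
T=\sum_j(f_j-u^2)+(p+q)\sum_i(\ell_i-q).
\]
Put $E=p^2-\kappa$. Since $\Psi_2=\Psi_3+dE$, it suffices to prove $T\le E_+$.

If axis $i$ is not free, then $\ell_i\le q$, and we put $\ell_{ij}=\ell_{ik}=0$. If it is free, write $\ell_i=\ell_{ij}+\ell_{ik}$, where $\ell_{ij}$ comes from the points whose guessing line lies in the plane $c_j=0$. These guessing lines contain none of the points counted by $f_j$, so $f_j\le(u-\ell_{ij})(u-\ell_{kj})$. Therefore
\[
T\le\sum_{i\text{ free}}\big[(p-r)\ell_i-q(p+q)\big]+\ell_{21}\ell_{31}+\ell_{12}\ell_{32}+\ell_{13}\ell_{23}.
\]
The right side is affine in each pair $(\ell_{ij},\ell_{ik})$, and this pair lies in the triangle with vertices $(0,0),(u,0),(0,u)$. To bound it we may place every pair at a vertex. Then at most one of the three products is nonzero, and this requires two nonzero pairs.

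Put $g=(p-r)u-q(p+q)$. With $0,1,2,3$ nonzero pairs the right side is at most, respectively,
\[
0,\qquad T_1=g,\qquad T_2=2g+u^2-q(p+q),\qquad T_3=3g+u^2.
\]
For $T_2$ we used that the third axis is free when two are. Finally,
\begin{align*}
E-T_1&=p^2+dr,\\
E-2T_2&=(p+q-r)^2+2q^2,\\
E-T_3&=(p-r/2)^2+(q-r/2)^2+r^2/2.
\end{align*}
All three are nonnegative, so $T\le E_+$.
\end{proof}

In Lemmas~\ref{slices} and~\ref{main} we assume that $000\in W$. After renaming the players, its guessing line is $y_0z_0$, so $x_0$ is adjacent to $y_0$ and $z_0$. We use the following notation.
\begin{itemize}
\item $\alpha$ and $\beta$ are the total weights of the ordinary neighbors of $x_0$ in $Y$ and in $Z$.
\item $L$ is the set of ordinary neighbors of $x_0$ that are adjacent to neither $y_0$ nor $z_0$. Its weight is $\lambda\le\alpha+\beta$. We put $\tau=2pu-d\lambda$.
\item $W_x=\{(y,z):(x,y,z)\in W\}$ is the \emph{slice} of $x\in X$. We split it into the set $P_x$ of pairs for which $yz$ is a guessing line, and the rest $S_x$.
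\item $M_\theta=\sum_{x\in X_\theta}\mu(W_x)$.
\end{itemize}
Then
\begin{equation}\label{split}
\mu(W)=d\cdot\mu(W_{x_0})+\int_0^qM_\theta\,d\theta.
\end{equation}
We bound $M_\theta$ in two ways. The first is useful when $x_0$ has many neighbors.

\begin{lemma}\label{slices}
With $n=|X_\theta|$ we have
\begin{align}
\mu(W_{x_0})&\le p^2+2pu+\alpha\beta-p(\alpha+\beta)+p\lambda,\label{top}\\
M_\theta&\le (n-2)\tau+p^2+4pu+u^2-p(\alpha+\beta).\label{first}
\end{align}
\end{lemma}
\begin{proof}
Each pair in $S_{x_0}$ comes from a guessing line $x_0v$, where $v$ is an ordinary non-neighbor of $x_0$, and it has weight at most $p\mu(v)$. So $\mu(S_{x_0})\le p(2u-\alpha-\beta)$. Each pair in $P_{x_0}$ consists of two nonadjacent neighbors of $x_0$. So $\mu(P_{x_0})\le p^2+p\lambda+\alpha\beta$. This proves \eqref{top}.

Next we show that $\mu(S_x)\le\tau$ for every $x$. The pairs in $S_x$ are edges of $G$. Each has an end of degree one in $S_x$, because its point is alone on the line $xy$ or on the line $xz$. So $S_x$ is a disjoint union of stars. As $y_0z_0$ is not an edge, no star contains both $y_0$ and $z_0$. Root each star, at $y_0$ or $z_0$ if possible, and assign each edge to its end farther from the root. This maps the edges injectively to ordinary vertices. The edge assigned to $v$ has weight at most $p\mu(v)$, and at most $q\mu(v)$ if $v\in L$. Summing gives $\mu(S_x)\le\tau$.

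Let $x_1\in X$ be color $1$. The sets $P_x$, together with $S_{x_1}$, are pairwise disjoint. Hence $M_\theta\le1+\mu(S_{x_0})+(n-2)\tau$. Since $1=(p+u)^2$, this gives \eqref{first}.
\end{proof}

The second bound needs an elementary inequality.

\begin{lemma}\label{ineq}
Let $\gamma(t)=q(t-q)_++d\min(t,r)$. Then $ab-\gamma(a)-\gamma(b)\le\kappa_+$ for all $a,b\in[0,u]$.
\end{lemma}
\begin{proof}
As $2ab\le a^2+b^2$, it suffices to show that $h(t)=t^2-2\gamma(t)\le\kappa_+$ on $[0,u]$. The function $h$ is convex between consecutive points of $\{0,q,r,u\}$, so we check these points. Note that $\kappa=q^2+r^2-2dr$. We have $h(0)=0$, $h(u)=\kappa$ and $h(r)\le r^2-2dr\le\kappa$. Finally $h(q)=q^2-2d\min(q,r)$. If $r\le q$, this is at most $\kappa$. If $r>q$ and $2d\ge q$, it is at most $0$. If $r>q>2d$, it is at most $q^2\le\kappa$.
\end{proof}

\begin{lemma}\label{main}
With $n=|X_\theta|$ we have $M_\theta\le(n-2)\tau+p^2+4pu+\kappa_+$.
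\end{lemma}
\begin{proof}
Let $W'=W\cap(X_\theta\times Y\times Z)$. Call an ordinary vertex of $Y\cup Z$ \emph{active} if it has a neighbor in $X_\theta$, and \emph{idle} otherwise. Let $a$ and $b$ be the total weights of the active vertices of $Y$ and of $Z$. An idle vertex $v$ occurs in at most $n$ points of $W'$, since every $xv$ with $x\in X_\theta$ is a guessing line.

\emph{Step 1: the planes $y=y_0$ and $z=z_0$.}
Call an ordinary $z$ \emph{full} if the line $y_0z$ contains $n$ points of $W'$. If some $x\in X_\theta$ is not adjacent to $y_0$, then the line $xy_0$ has only one point of $W$, so at most one $z$ is full. Suppose instead that all $x\in X_\theta$ are adjacent to $y_0$, and let $z$ be full. As $n\ge2$, the pair $y_0z$ is an edge. So the guessing line of $(x,y_0,z)$ is $xz$ for every $x\in X_\theta$, and $z$ is idle.

In both cases at most one active $z$ is full, and the full vertices have total weight at most $\max(q,u-b)=u-\min(b,r)$. For $z\in L$ the line $y_0z$ has only one point of $W$. Let $f_Z$ be the sum of $\mu(z)$ over all $(x,y_0,z)\in W'$ with $z$ ordinary. We obtain
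\[
f_Z\le (n-1)u-(n-2)\mu(L\cap Z)+u-\min(b,r).
\]
With $f_Y$ defined symmetrically, this gives
\begin{equation}\label{planes}
f_Y+f_Z\le 2nu-(n-2)\lambda-\min(a,r)-\min(b,r).
\end{equation}

\emph{Step 2: an unweighted count.}
Let $\eta,\zeta\in[0,q)$, and let $j$ and $k$ be the numbers of active vertices in $Y_\eta$ and $Z_\zeta$. We claim that
\begin{equation}\label{box}
\begin{split}
|W\cap(X_\theta\times Y_\eta\times Z_\zeta)|\le{}& n(|Y_\eta|+|Z_\zeta|-2)\\
&+1+jk-(j-1)_+-(k-1)_+.
\end{split}
\end{equation}
Delete the idle vertices, which loses at most $n$ points for each. A box with sides $n,j+1,k+1$ remains, and we must show that it has at most
\[
n(j+k)+1+jk-(j-1)_+-(k-1)_+
\]
points of $W$. For $j,k\ge1$ this is Lemma~\ref{count}. For $j=0$ the box lies in the plane $y=y_0$. There the line $y_0z_0$ has one point, and at most one active $z$ is full. This leaves at most $1+(n-1)k+\min(k,1)$ points, as required. The case $k=0$ is symmetric.

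\emph{Step 3: restoring the weights.}
Let $M'$ be the value of $M_\theta$ when $y_0$ and $z_0$ are given weight $q$. It is the integral of the left side of \eqref{box} over $(\eta,\zeta)\in[0,q)^2$. We have $\int_0^q j\,d\eta=a$ and hence $\int_0^q(j-1)_+\,d\eta\ge(a-q)_+$. The same holds for $k$ and $b$. So
\[
M'\le 2nqu+q^2+ab-q(a-q)_+-q(b-q)_+.
\]
Now $M_\theta=M'+d(f_Y+f_Z)+p^2-q^2$, and \eqref{planes} yields
\[
M_\theta\le(n-2)\tau+p^2+4pu+ab-\gamma(a)-\gamma(b).
\]
Lemma~\ref{ineq} completes the proof.
\end{proof}

\begin{lemma}\label{in}
If $000\in W$, then $\mu(W)\le\Psi$.
\end{lemma}
\begin{proof}
Insert Lemmas~\ref{slices} and~\ref{main} in \eqref{split}, and use \eqref{layer}. The terms that involve only $p,q,r$ and lie outside the minimum below add up to
\[
d(p^2+2pu)+2pur+q(p^2+4pu)=\Psi_4,
\]
and the coefficient of $\lambda$ is $d(p-r)$. Put $m=\min(p,r)$. As $0\le\lambda\le\alpha+\beta$, we get $\mu(W)\le\Psi_4+F$, where
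\[
F=dQ+q\min\{\kappa_+,\ u^2-p(\alpha+\beta)\},\qquad Q=\alpha\beta-m(\alpha+\beta).
\]
If $Q\le0$, then $\mu(W)\le\Psi_4+q\kappa_+=\max(\Psi_2,\Psi_4)$. So let $Q>0$, which forces $\alpha,\beta>m$.

Suppose that $r\le p$. Then $\alpha-r$ and $\beta-r$ lie in $[0,q]$, so
$Q\le(\alpha-r)(\beta-r)\le q(\alpha+\beta-2r)$. Hence
\[
F\le dQ+q\kappa-pq(\alpha+\beta-2r)\le q\kappa,
\]
and $\mu(W)\le\Psi_2$.

Suppose that $r>p$, and put $t=(\alpha+\beta)/2$. Then $0<Q\le t^2-2pt$. So $u\ge t>2p$, and $\kappa>0$. Therefore
\[
F\le\varphi(t):=d(t^2-2pt)+q\big(u^2-2p\max(r,t)\big).
\]
The function $\varphi$ is convex on $[0,r]$ and on $[r,u]$, with $\varphi(0)=\Psi_2-\Psi_4$ and $\varphi(u)=\Psi_5-\Psi_4$. It remains to bound $\varphi(r)=q\kappa+dr(r-2p)$. If $r\le2p$, then $\varphi(r)\le\varphi(0)$. If $r>2p$, then $u+r>3p$, and by \eqref{diff}
\begin{align*}
\Psi_3-\Psi_4-\varphi(r)&=d\big(q(u+r)-p^2\big),\\
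\Psi_5-\Psi_4-\varphi(r)&=q\big(d(u+r)-2p^2\big).
\end{align*}
The first difference is nonnegative if $q\ge p/3$, and the second if $q\le p/3$.
\end{proof}

\begin{theorem}\label{thm}
Let three players receive independent hats with any finite number of colors, and suppose that for each player the two largest color probabilities are $p\ge q>0$. Then the optimal winning probability is
\[
\Psi=\max(\Psi_2,\Psi_3,\Psi_4,\Psi_5).
\]
With $\kappa=(1-p)^2-2p(1-p-q)$, it is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Set&Region&Optimal probability\\ \hline
A&$\kappa\le0$&$\Psi_4$\\ \hline
B&$0\le\kappa\le p^2$ and $(p-q)\kappa\le2p^2q$&$\Psi_2$\\ \hline
C&$\kappa\ge p^2$ and $p\le3q$&$\Psi_3$\\ \hline
D&$(p-q)\kappa\ge2p^2q$ and $p\ge3q$&$\Psi_5$\\ \hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Lemmas~\ref{out} and~\ref{in} give $\mu(W)\le\Psi$ for every good set $W$, except when $000\notin W$ and exactly two axes are free. In that case the third axis is the guessing line of a point $c$. Replace $c$ by $000$. The new point is alone on that axis, and no other guessing line passes through it. So the new set is good and at least as heavy, and Lemma~\ref{in} applies to it. By Lemma~\ref{good} no strategy exceeds $\Psi$. Strategies attaining the four values are given in Section 3.2.

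By \eqref{diff}, $\Psi_4$ is largest if $\kappa\le0$, and $\Psi_2\ge\Psi_4$ otherwise. The rest of the table follows from
\[
\Psi_3-\Psi_2=d(\kappa-p^2),\quad \Psi_5-\Psi_2=d\kappa-2p^2q,\quad \Psi_5-\Psi_3=p^2(p-3q).\qedhere
\]
\end{proof}

Taking $p=q=1/K$ gives the value $(3K^2-6K+6)/K^3$ of~\cite{TA}. The next theorem contains the three color result of~\cite{TU} and shows how far its formula remains valid.

\begin{theorem}
With at most seven colors the optimum in Theorem~\ref{thm} equals $\max(\Psi_2,\Psi_3,\Psi_4)$. For every $K\ge8$ there is a distribution on $K$ colors for which it is larger.
\end{theorem}
\begin{proof}
Suppose that $\Psi_5$ exceeds both $\Psi_4$ and $\Psi_3$. As $\Psi_5-\Psi_4=pu(1-3p)$, we have $p<1/3$ and $q<p/3<1/9$. With $K$ colors, $2/3<u\le(K-1)q$, so $K\ge8$.

For one color of probability $0.307$ and seven of probability $0.099$ we find
\[
\Psi_2\approx0.4659,\quad\Psi_3\approx0.4703,\quad\Psi_4\approx0.4544,\quad\Psi_5\approx0.4712.
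\]
For $K>8$, split the last color into several colors. This leaves $p$ and $q$ unchanged.
\end{proof}

\subsection{Optimal strategies}
In the decision matrices below, a column lists the two colors that a player sees, in the order of the players. The symbol $2$ stands for any color other than $0$ and $1$, and a blank means pass. Matrices A, B and C are those of~\cite{TU}, read with this convention.

\begin{theorem}
In each region of Theorem~\ref{thm} the following strategy is optimal.
\begin{center}
\begin{tabular}{|c|c|ccccccccc|}
\hline
Region&Players&00&01&02&10&11&12&20&21&22\\ \hline
A&1&0&&&&&&&&\\
 &2, 3&&0&0&&0&0&&0&0\\ \hline
B&1&0&&&&1&1&&1&1\\
 &2, 3&&0&0&1&&&&0&0\\ \hline
C&1, 2, 3&1&&&&0&0&&0&0\\ \hline
D&1, 2, 3&0&&&&0&0&&0&0\\ \hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Strategy A wins at $000$ and whenever exactly one of $c_2,c_3$ is zero. This has probability $\Psi_4$. Strategy B wins at $000$, $110$, $101$ and at all points that agree with $100$ in exactly one position. This has probability
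\[
p^3+2pq^2+qu^2+2(1-q)pu=\Psi_2.
\]
Strategies C and D both win at all points with exactly one zero. In addition C wins at $100$, $010$ and $001$, and D wins at $000$. This gives $\Psi_3$ and $\Psi_5$. These values meet the upper bound proved in Section 3.1.
\end{proof}

\section{Hat Game with more players or unrelated distributions}
Now let $N\ge3$, and let $p_i\ge q_i$ be the two largest color probabilities of player $i$. Strategy D extends to the \emph{parity strategy}: guess $0$ on seeing an even number of zeros, and pass otherwise. Strategies that only separate one color from all others go back at least to~\cite{HL}; our concern is exact optimality. The parity strategy wins on the set $O$ of points with an odd number of zeros, which has weight
\[
\Phi=\frac12\Big(1-\prod_{i=1}^N(1-2p_i)\Big).
\]
For $I\subseteq\{1,\dots,N\}$ let $B_I$ be the set of points whose zeros are exactly in the positions of $I$, and put
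\[
\sigma(I)=\sum_{i\in I}\frac{q_i}{p_i}+\sum_{i\notin I}\frac{p_i}{1-p_i}.
\]

\begin{lemma}\label{parity}
The optimal winning probability is at most
\[
\Phi+\sum_{|I|\text{ odd}}\mu(B_I)\,(\sigma(I)-1)_+.
\]
It is at least $\Phi+\mu(B_I)(\sigma(I)-1)$ for every $I$ of odd size $|I|\ge3$.
\end{lemma}
\begin{proof}
Let $W$ be good, and let $c\in W\setminus O$ have a guessing line in direction $i$. If $c_i=0$, all other points $c'$ of this line lie in $O\setminus W$. Charge each of them $\mu(c')p_i/(1-p_i)$, which totals $\mu(c)$. If $c_i\ne0$, the point $c'$ of the line with $c'_i=0$ lies in $O\setminus W$. Charge it $\mu(c)\le\mu(c')q_i/p_i$. A point $c'\in B_I$ is charged at most once in each direction, so it pays at most $\sigma(I)\mu(c')$ in all. Since $\mu(W)-\Phi=\mu(W\setminus O)-\mu(O\setminus W)$, the upper bound follows.

For the lower bound, remove $B_I$ from $O$. For each $i\notin I$ add $B_{I\cup\{i\}}$, and for each $i\in I$ add the points of $B_{I\setminus\{i\}}$ with $c_i=1$. The weight changes by $\mu(B_I)(\sigma(I)-1)$. Each added point is alone on its line in direction $i$.

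For a point of $B_J$ with $|J|$ odd and $J\ne I$, choose $j\in J\cap I$ if possible, and any $j\in J$ otherwise. The symmetric difference of $J\setminus\{j\}$ and $I$ has at least three elements. So no point of $B_{J\setminus\{j\}}$ was added, and our point is alone on its line in direction $j$. Hence the new set is good.
\end{proof}

\begin{theorem}
Let $N\ge3$, and suppose that $p_i=p\le1/(N+1)$ and $q_i=q$ for all players. Let $s$ be the largest odd number with $s\le N$. The parity strategy is optimal if and only if
\[
\frac{sq}{p}+\frac{(N-s)p}{1-p}\le1.
\]
In particular, if $Nq\le p\le1/(N+1)$, the optimal winning probability is $\frac12\big(1-(1-2p)^N\big)$.
\end{theorem}
\begin{proof}
The left side is $\sigma(I)$ for $|I|=s$, so the condition is necessary by Lemma~\ref{parity}. Suppose that it holds. If $q/p\ge p/(1-p)$, then $\sigma(I)$ is nondecreasing in $|I|$. Otherwise $\sigma(I)\le Np/(1-p)\le1$ for all $I$. In both cases $\sigma(I)\le1$ for all $I$ of odd size, and Lemma~\ref{parity} shows that $\Phi$ is optimal. In the last statement, both $q/p$ and $p/(1-p)$ are at most $1/N$.
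\end{proof}

\begin{theorem}\label{unrel}
Let $N=3$. Suppose that $\sigma(\{i\})\le1$ for all $i$, or that $p_i=q_i$ for all $i$. Then the optimal winning probability is
\[
\sum_{i=1}^3p_i\prod_{j\ne i}(1-p_j)+\max\big(p_1p_2p_3,\ q_1p_2p_3+p_1q_2p_3+p_1p_2q_3\big).
\]
\end{theorem}
\begin{proof}
The better of strategies C and D attains this value. Under the first hypothesis it equals the upper bound of Lemma~\ref{parity}. Under the second, integrate Lemma~\ref{count} over the boxes $X_\theta\times Y_\eta\times Z_\zeta$ with $0\le\theta<p_1$, $0\le\eta<p_2$ and $0\le\zeta<p_3$. All their sides are at least two, and the resulting bound is $\sum_ip_i\prod_{j\ne i}(1-p_j)+3p_1p_2p_3$.
\end{proof}

We have not determined the optimum for three unrelated distributions beyond the cases of Theorems~\ref{thm} and~\ref{unrel}.

\end{document}
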